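\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{conditionR}{Condition $R(\varepsilon)$}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hs}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Sharp bounds for kernel-based tests\\ from one-dimensional approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
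\maketitle

\begin{abstract}
A kernel test-statistic is the squared norm of a random linear functional on a reproducing kernel Hilbert space. Fern\'andez and Rivera showed that it converges to a weighted sum of chi-squared variables if the functional is asymptotically normal at each weight and a tightness condition holds. We prove a finite-sample version of this theorem whose only input is the mean error $\eps$ of the one-dimensional normal approximation at a random weight. It needs no moments, no independence and no separate tightness condition, and it covers bootstrap distributions and kernels that change with the sample size. We also prove a matching lower bound for every covariance operator, up to absolute constants in front of the bound and in the exponent of $\eps$. For eigenvalues of order $i^{-\alpha}$ the optimal Kolmogorov error is of order $(\log 1/\eps)^{-\alpha}$. For $r$ equal eigenvalues it tends to zero if and only if $r=\eps^{-o(1)}$. As an illustration we bound the level error of a kernel test of conditional independence.
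\end{abstract}

\section{Introduction}

Many non-parametric tests start from a statistic $S_n(\omega)$ that is linear in a weight function $\omega$ and is approximately centred under the null hypothesis. To avoid choosing one weight, one maximises over the unit ball of a reproducing kernel Hilbert space (RKHS) $\Hs$ and uses
\[
\Psi_n=\sup_{\|\omega\|_{\Hs}\le1}S_n(\omega)^2=\|S_n\|^2 .
\]
The standard example is the maximum mean discrepancy \cite{gretton}.

Fern\'andez and Rivera \cite{FR} proposed to obtain the law of $\Psi_n$ from the laws of the real variables $S_n(\omega)$, without looking at how $S_n$ is built from the data. For a continuous covariance form $\sigma$ and an orthonormal basis $(\phi_i)$ of $\Hs$, their conditions are:
\begin{itemize}
\item[$G_0$:] $S_n(\omega)$ converges in law to $N(0,\sigma(\omega,\omega))$ for every $\omega\in\Hs$;
\item[$G_1$:] $\sum_i\sigma(\phi_i,\phi_i)<\infty$;
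\item[$G_2$:] $\lim_{i}\limsup_n\Prob(\sum_{k>i}S_n(\phi_k)^2\ge t)=0$ for every $t>0$.
\end{itemize}
Their main result \cite[Theorem 1]{FR} states that $S_n$ then converges in law to the centred Gaussian functional with covariance $\sigma$. Hence $\Psi_n$ converges in law to $\sum_i\lambda_iZ_i^2$, where the $\lambda_i$ are the eigenvalues of $\sigma$ and the $Z_i$ are independent standard normal variables. The conditions are also necessary for the convergence of $S_n$ \cite[Theorem 2]{FR}. However, the theorem does not say how much of the accuracy of the scalar approximation survives kernelisation. Nor does it apply when the kernel depends on $n$, as happens with a shrinking length-scale or a growing dimension.

Two lines of work bear on these questions. The first proves Berry--Esseen bounds for quadratic statistics of independent observations; see \cite{GZ,huang} and, most recently, \cite{CD,NSSU}. These bounds are polynomial in $n$, but they use moment conditions and the structure of a sum or a $U$-statistic. The second line, which is closer to this paper, quantifies the Cram\'er--Wold theorem. Bobkov and G\"otze \cite{BG} show that two laws on the unit ball of $\R^d$ whose projections are $\eps$-close in Kantorovich distance are themselves $18\eps^{2/(d+2)}$-close; see \cite{NWS,zighem} for later comparisons of this kind. An exponent of order $1/d$ is unavoidable, so such bounds say nothing about an infinite-dimensional RKHS.

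We answer both questions in the generality of \cite{FR}. Let $\eps$ be the mean error of the scalar normal approximation at a Gaussian random weight, and put $L=\log(1/\eps)$. In outline, the results are as follows.
\begin{itemize}
\item[i)] The Kolmogorov distance between $\Psi_n$ and $\sum_i\lambda_iZ_i^2$ is at most $C\Delta(L/C)$, where $C$ is an absolute constant and $\Delta$ is an explicit function determined by the eigenvalues (Theorem~\ref{thm:upper}).
\item[ii)] For every covariance operator there is a statistic for which this distance is at least $\Delta(CL)/100$ (Theorem~\ref{thm:lower}).
\item[iii)] For a fixed kernel and a fixed $\sigma$ satisfying $G_1$, the condition $\eps\to0$ is equivalent to $G_0$ and $G_2$ (Proposition~\ref{prop:equiv}). So i) applies to every sequence covered by \cite[Theorem 1]{FR} with a non-zero limit. It also applies to sequences that are not tight.
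\end{itemize}
For kernels of infinite rank the resulting rates are slower than any power of $\eps$, and they do not replace the bounds for independent observations quoted above. By ii), a faster rate has to use more than one-dimensional approximations.

Section~\ref{sec:main} contains these results and their proofs. Section~\ref{sec:testing} shows how to bound $\eps$ and evaluates the rates, and Section~\ref{sec:gcm} treats a conditional independence test. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. We write $\mu(f)=\int f\,d\mu$.

\section{Approximation of kernelised linear test-statistics}\label{sec:main}

Let $\Hs$ be a separable RKHS; in this section only its Hilbert structure matters. As in \cite{FR}, a bounded linear test-statistic is a random element $S$ of the dual $\Hs^\star$, and $\Psi=\|S\|^2$ is its kernelisation. Since our bounds are not asymptotic, we drop the index $n$. Every object below may depend on it.

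Let $\sigma(\omega,\omega')=\langle T_\sigma\omega,\omega'\rangle_{\Hs}$, where $T_\sigma\neq0$ is self-adjoint, positive semi-definite and of trace at most $1$. This is $G_1$ together with a choice of scale. Let $(\phi_i)$ be an orthonormal basis of eigenvectors with eigenvalues $\lambda_i$, the largest being $\lambda_1$. Put
\[
G=\sum_i\sqrt{\lambda_i}Z_i\langle\phi_i,\cdot\rangle_{\Hs},\qquad \Psi_\sigma=\|G\|^2=\sum_i\lambda_iZ_i^2 .
\]

To include resampling schemes we fix a $\sigma$-field $D$, and write $\Prob_D$ and $\mathcal L_D$ for conditional probabilities and laws. For a bootstrap statistic $D$ is generated by the data, and otherwise it is trivial. For laws on $\R$ let $d(P,P')=\sup_f|P(f)-P'(f)|$, the supremum being over $1$-Lipschitz functions with $|f|\le1$. The scalar error at a fixed weight $\omega$ is
\[
\delta(\omega)=\E\, d\big(\mathcal L_D(S(\omega)),\,N(0,\sigma(\omega,\omega))\big).
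\]
Our only assumption is that this error is small at a random weight.

\begin{conditionR}
We have $\E\,\delta(g)\le\eps$ for every finite sum $g=\sum_kb_kZ_k\omega_k$ in which the $\omega_k$ are orthonormal in $\Hs$ and $|b_k|\le1$.
\end{conditionR}

The condition involves only the one-dimensional laws of $S$. For a fixed kernel it is a quantitative form of the hypotheses of \cite{FR}.

\begin{proposition}\label{prop:equiv}
Fix $\Hs$ and $\sigma$, and let $D$ be trivial. A sequence $(S_n)$ satisfies $G_0$ and $G_2$ if and only if $S_n$ satisfies $R(\eps_n)$ for some $\eps_n\to0$.
\end{proposition}

The bound is expressed through two functions of the spectrum:
\[
Q(t)=\sup_{y}\Prob(y\le\Psi_\sigma\le y+t),\qquad
\Lambda(\tau)=\log(1+\tau)+\sum_ih(\tau\lambda_i),
\]
where $h(u)=\min(1,u^2)(1+|\log u|)$ and $h(0)=0$. The function $h$ is continuous and increasing, and $h(u)\le u$. So $\Lambda$ is an increasing bijection of $(0,\infty)$, and we may define
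\[
\Delta(\ell)=Q\big(1/\Lambda^{-1}(\ell)\big).
\]
Informally, $\Lambda(\tau)$ is the number of digits of scalar accuracy needed to determine the law of $\Psi$ at resolution $1/\tau$. As $\Psi_\sigma$ has a continuous law, $\Delta(\ell)$ decreases to $0$ as $\ell\to\infty$. By covering with intervals, and since $\Prob(\Psi_\sigma\le2)\ge1/2$,
\begin{equation}\label{eq:Q}
Q(at)\le\lceil a\rceil Q(t)\quad(a,t>0),\qquad\qquad Q(t)\ge t/6\quad(0<t\le1).
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $0<\eps\le1/e$ and $L=\log(1/\eps)$. If $S$ satisfies $R(\eps)$, then with probability at least $1-\sqrt\eps$,
\[
\sup_y\big|\Prob_D(\Psi\le y)-\Prob(\Psi_\sigma\le y)\big|\le C_0\,\Delta(L/C_0).
\]
\end{theorem}

For trivial $D$ the left-hand side is deterministic, so the bound simply holds. The next result shows that only the constants can be improved, whatever the spectrum.

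\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, for all $\Hs$, $\sigma$ and $\eps$ as above and for trivial $D$, some $S$ satisfies $R(\eps)$ and
\[
\sup_y\big|\Prob(\Psi\le y)-\Prob(\Psi_\sigma\le y)\big|\ge\tfrac1{100}\,\Delta(C_0L).
\]
Moreover, either $\|S-G\|\le\eps$, or the law of $S$ has density at most $2$ with respect to that of $G$.
\end{theorem}

In particular the norm of this statistic has Gaussian tails, so moment assumptions would not improve Theorem~\ref{thm:upper}.

\subsection{Proofs of Proposition \ref{prop:equiv} and Theorems \ref{thm:upper} and \ref{thm:lower}}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
Under $G_0$ and $G_2$, \cite[Theorem 1]{FR} and Skorokhod's representation allow us to assume that $\|S_n-G\|\to0$ almost surely. For $g$ as in $R(\eps)$ and fixed $s\in\Hs^\star$ we have $\E|s(g)|\le\|s\|$. Hence $\E\delta_n(g)\le\E\min(2,\|S_n-G\|)\to0$, uniformly in $g$.

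Conversely, $\delta_n(a\omega)\ge\delta_n(\omega)$ for $|a|\ge1$. Taking $g=Z_1\omega$ with $\|\omega\|_{\Hs}=1$ gives $\Prob(|Z_1|\ge1)\delta_n(\omega)\le\eps_n$, which proves $G_0$. Taking $g=\sum_{i<k\le N}Z_k\phi_k$ and the test function $\cos$ gives
\[
\E\exp\Big(-\tfrac12\sum_{i<k\le N}S_n(\phi_k)^2\Big)\ge\E e^{-\sigma(g,g)/2}-\eps_n\ge1-\tfrac12\sum_{k>i}\lambda_k-\eps_n .
\]
Letting $N$, then $n$, then $i$ tend to infinity proves $G_2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

Let $\mu$ be the conditional law of $(S(\phi_i))_i\in\ell^2$ given $D$. Let $\gamma$ be the law of $(\sqrt{\lambda_i}Z_i)_i$, and put $\nu=\mu-\gamma$. Condition $R(\eps)$ controls $\nu$ on Gaussian-shaped functions. This is the classical averaging device behind Sazonov's theorem \cite{sazonov}.

\begin{lemma}\label{lem:fourier}
Let $z_i\in\mathbb C$, all but finitely many of them real, with $z_i=0$ or $\Re z_i>0$ for each $i$. Suppose that $2|z_i|^2\le b^2\Re z_i$ for all $i$, where $b\ge1$. Then
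\[
\E\big|\nu\big(e^{-\sum_iz_ix_i^2}\big)\big|\le\eps b\prod_{i:z_i\ne0}(|z_i|/\Re z_i)^{1/2}.
\]
\end{lemma}

\begin{proof}
By dominated convergence we may assume that only finitely many $z_i$ are non-zero. For these,
\[
e^{-z_ix^2}=\int_\R e^{\ii ax}(4\pi z_i)^{-1/2}e^{-a^2/(4z_i)}\,da .
\]
The modulus of the integrand is $(|z_i|/\Re z_i)^{1/2}$ times the density of $N(0,b_i^2)$, where $b_i^2=2|z_i|^2/\Re z_i\le b^2$. With $g=\sum_i(b_i/b)Z_i\phi_i$, the left-hand side is therefore at most the stated product times $\E|\nu(e^{\ii\sum_i b_iZ_ix_i})|$. This last quantity is at most $b\,\E\delta(g)\le b\eps$.
\end{proof}

We shall approximate the indicator of a ball by combinations of such functions. The approximation error has to be concentrated near the boundary of the ball, and the next lemma provides this. Let $\psi_0(s)=1/(1+s^2)$, so that
\begin{equation}\label{eq:peetre}
\tfrac12\psi_0(s)\psi_0(a)\le\psi_0(s+a)\le2(1+a^2)\psi_0(s).
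\end{equation}
Let $\mathcal B$ be the class of entire functions $f$ with $|f|\le1$ on $\R$ and $|f'(z)|\le e^{|\Im z|}\psi_0(\Re z)$ on $\mathbb C$.

\begin{lemma}\label{lem:taylor}
Let $m,p\ge4$ be even integers, let $B\ge m$, and let $f\in\mathcal B$. There are $f_0,\dots,f_{m-1}\in20^m\mathcal B$ such that for all real $s$ and $a$, with $w=1-e^{-a/B}$ and $q=2Bw/m$,
\[
\Big|f(s+a)-\sum_{l<m}f_l(s)q^l\Big|\le(80q)^m\psi_0(s)+2(2w)^p .
\]
\end{lemma}

\begin{proof}
We have $a=\zeta(q)$, where $\zeta(q)=-B\log(1-mq/(2B))$. This function is analytic near the closed unit disc, and $|\zeta|\le m$ on that disc. The Taylor coefficients of $q\mapsto f(z+\zeta(q))$ are
\[
f_l(z)=\frac1{2\pi}\int_0^{2\pi}f\big(z+\zeta(e^{\ii t})\big)e^{-\ii lt}\,dt ,
\]
and $f_0=f$. By \eqref{eq:peetre}, for real $s$ and complex $z$,
\begin{equation}\label{eq:incr}
|f(s+z)-f(s)|\le2|z|(1+|z|^2)e^{|\Im z|}\psi_0(s).
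\end{equation}
Hence $|f_l(s)|\le4m^3e^m\psi_0(s)\le20^m\psi_0(s)$ for $l\ge1$. Also $|f_l'(z)|\le2(1+m^2)e^me^{|\Im z|}\psi_0(\Re z)$, so $f_l\in20^m\mathcal B$.

If $|q|\le1/2$, the tail of the Taylor series is at most $2(20q)^m\psi_0(s)$. If $|q|>1/2$, the terms with $1\le l<m$ contribute at most $(40q)^m\psi_0(s)$, and it remains to bound $|f(s+a)-f(s)|$. When $|w|>1/2$ this is at most $2\le2(2w)^p$. When $|w|\le1/2$ we have $|a|\le m|q|$, and \eqref{eq:incr} gives the bound $4m^3|q|^3\psi_0(s)\le(40q)^m\psi_0(s)$.
\end{proof}

As in Esseen's smoothing method \cite{esseen}, we use two fixed band-limited functions. Write $\sinc z=(\sin z)/z$. Let $\psi$ be a small positive multiple of $\sinc^2(z/2)+\sinc^2((z-\pi)/2)$. Let $f_*$ be the survival function of the density proportional to $\sinc^4(s/4)$. Then
\begin{equation}\label{eq:psi}
\psi\in\mathcal B,\quad f_*\in C\mathcal B,\qquad\text{and on $\R$,}\qquad c\psi_0\le\psi\le\psi_0,\quad|f_*-\mathbf 1_{(-\infty,0]}|\le C\psi .
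\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\tau=\Lambda^{-1}(L/C_0)$. If $\tau<1$ the claim is trivial by \eqref{eq:Q}, provided $C_0\ge6$. So assume $\tau\ge1$ and put $u_i=\tau\lambda_i$.

\medskip\noindent\emph{Step 1: blocks of eigenvalues.}
Let $J\ge1$ be the least integer with $e^{2^J}\ge\tau$. Partition the indices into
\[
I_0=\{i:u_i>e^{-1}\},\quad I_j=\{i:e^{-2^j}<u_i\le e^{-2^{j-1}}\}\ \ (1\le j<J),\quad I_J=\{i:u_i\le e^{-2^{J-1}}\}.
\]
For $j\ge1$ let $v_j=\sum_{i\in I_j}u_i^2$. Then $\sum_{i\in I_j}u_i\le e^{2^j}(1+v_j)$ and $2^{j-1}v_j\le\sum_{i\in I_j}h(u_i)$.

Set $m_{J+1}=0$, and for $j=J,\dots,1$ let $m_j$ be the least even integer with $m_j\ge\frac32m_{j+1}+v_j+4$. Then
\begin{equation}\label{eq:m}
\sum_{k=j}^J(v_k+4)\le m_j,\qquad\sum_{k=j}^Jm_k\le3m_j,\qquad\sum_{j=1}^J2^jm_j\le4\sum_{j=1}^J2^j(v_j+6).
\end{equation}
Let $p$ be the least even integer with $p\ge\sum_{j}2^jm_j+\sum_{i\in I_0}\log(e+u_i)$. Since $\log\tau\le2^J\le2+2\log\tau$,
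\begin{equation}\label{eq:p}
\max\Big(|I_0|,\ \log\tau,\ \sum_jm_j\Big)\le p\le C\Lambda(\tau)=CL/C_0 .
\end{equation}

\medskip\noindent\emph{Step 2: bounded substitutes for the block norms.}
Let $\theta\in(0,1/2)$ be an absolute constant, to be fixed in Step 6. Let $\kappa=c\theta$ with $c\le1$ small enough for \eqref{eq:small} below. We write $C_\theta$ for constants that depend only on $\theta$. Define functions on $\ell^2$ by
\[
Y_j=\kappa\tau\sum_{i\in I_j}x_i^2,\qquad\bar Y_j=Y_j-\gamma(Y_j),\qquad\chi=\sum_{i\in I_0}x_i^2/\lambda_i,\qquad w_0=1-e^{-\kappa\chi/p}.
\]
For $j\ge1$ let
\[
B_j=e^{2^j}m_j+p,\qquad w_j=1-e^{-\bar Y_j/B_j},\qquad q_j=2B_jw_j/m_j .
\]
As $\gamma(Y_j)\le B_j$, the function $w_j$ is bounded and $|w_j|\le e|\bar Y_j|/B_j$.

The inequality $\E e^{t(Z_1^2-1)}\le e^{2t^2}$, valid for $|t|\le1/4$, gives $\gamma(e^{\pm\bar Y_j/(4\kappa)})\le e^{v_j/8}$. Hence $\gamma(|\bar Y_j|^k)\le(C\kappa k)^k$ for all integers $k\ge m_j$. Under $\gamma$, the variable $\chi$ is chi-squared with at most $p$ degrees of freedom, so $\gamma(\chi^p)\le(3p)^p$. Therefore
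\begin{equation}\label{eq:small}
\gamma(q_j^{m_j})\le\theta^{m_j},\qquad\gamma((2w_j)^p)\le\theta^p\quad(j\ge1),\qquad\gamma((4w_0)^p)\le\theta^p .
\end{equation}

Let $\mathcal M_j$ be the family of monomials $\prod_{k>j}q_k^{l_k}$ with $0\le l_k\le m_k$, so that $\mathcal M_J=\{1\}$ and $|\mathcal M_0|\le2^p$. Each of them is bounded in modulus by
\[
\bar M_j=\prod_{k>j}(1+q_k^{m_k}),
\]
which is a sum of $2^{J-j}$ members of $\mathcal M_j$. The blocks are independent under $\gamma$, so $\gamma(\bar M_j)\le2$.

For the block $I_0$ we use the binomial cut-off
\[
A=\sum_{l\le p}\binom{2p}{l}w_0^l(1-w_0)^{2p-l},\qquad 0\le1-A\le(4w_0)^p,\qquad 0\le A\le4^pe^{-\kappa\chi}.
\]
It is a linear combination of the functions $e^{-\beta\chi}$ with $\kappa\le\beta\le2\kappa$, and the moduli of its coefficients sum to at most $9^p$.

\medskip\noindent\emph{Step 3: the use of Condition $R(\eps)$.}
Define the random variable
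\[
\eta=\sum_{M\in\mathcal M_0}\Big(|\nu(M)|+|\nu(AM)|+\int_{-1}^1|\nu(e^{\ii tY_0}AM)|\,dt+\sum_{j=0}^J|\nu(w_j^pM)|\Big).
\]
We claim that
\begin{equation}\label{eq:eta}
\E\eta\le\eps e^{Cp}.
\end{equation}
Expand each function in the definition of $\eta$ into terms $e^{-\sum_iz_ix_i^2}$. The moduli of the coefficients of $w_j$ sum to at most $4$. For $M\in\mathcal M_0$ they therefore sum to at most
\[
\prod_{j}(8B_j/m_j)^{m_j}\le\exp\sum_jm_j\big(\log16+2^j+\log(p/m_j)\big)\le e^{Cp}.
\]
Here we used $m_j\log(p/m_j)\le\sqrt{pm_j}$ and $m_j\le(2/3)^{j-1}p$.

In each term, $z_i$ is either real and in $[0,2e\tau]$, or else $i\in I_0$ and $z_i=\beta/\lambda_i-\ii t\kappa\tau$ with $\kappa\le\beta\le2\kappa$. In the second case $|z_i|\le7\tau$ and $|z_i|/\Re z_i\le1+u_i$. So Lemma~\ref{lem:fourier} applies with $b=6\tau\le6e^p$, and its product is at most $e^p$. This proves \eqref{eq:eta}.

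The next two steps are deterministic. For $y\ge0$ put
\[
s_0=Y_0+\sum_{j\ge1}\gamma(Y_j)-y,\qquad s_j=s_{j-1}+\bar Y_j,\qquad\text{so that}\quad s_J=\kappa\tau\|x\|^2-y .
\]
We bound, by induction on $j$,
\[
\rho_j=\sup\big\{|\nu(f(s_j)M)|:\ y\ge0,\ f\in\mathcal B,\ M\in\mathcal M_j\big\}.
\]
Remainder terms are integrated against $\mu+\gamma=2\gamma+\nu$.

\medskip\noindent\emph{Step 4: the large eigenvalues.}
Let $f\in\mathcal B$, and put $N=(4/\theta)^p/\kappa$ and $R=2\tau(1+N)\le e^{C_\theta p}$. The Fourier transform of $f'$ is bounded by $\pi$, and by the Paley--Wiener theorem it vanishes outside $[-1,1]$. Hence
\[
f(s)-f(s-R)=\int_{-1}^1a(t)e^{\ii ts}\,dt\qquad\text{with }|a|\le R/2 .
\]
We have $s_0\le\tau(1+\chi)$. So $|f(s_0-R)-f(-\infty)|\le1/N\le\theta^p$ when $\chi\le N$. When $\chi>N$ we have $A\le4^p/(\kappa N)=\theta^p$. It follows that
\[
\Big|f(s_0)-A\int_{-1}^1a(t)e^{\ii ts_0}\,dt-Af(-\infty)\Big|\le(4w_0)^p+2\theta^p .
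\]
Multiply by $M\in\mathcal M_0$, and use $|M|\le\bar M_0$, the bounds \eqref{eq:small}, and the fact that $s_0-Y_0$ is constant. This gives
\begin{equation}\label{eq:base}
\rho_0\le12\theta^p+e^{C_\theta p}\eta .
\end{equation}

\medskip\noindent\emph{Step 5: adding one block.}
Put $Q_*=Q(1/(\kappa\tau))$. Splitting $\R$ into unit intervals shows that $\gamma(\psi_0(s_J))\le CQ_*$. Fix $j\ge1$ and write $m=m_j$. Under $\gamma$, the increment $s_J-s_{j-1}$ is centred and independent of $s_{j-1}$, and its variance is at most $2m$ by \eqref{eq:m}. By \eqref{eq:peetre} and Jensen's inequality,
\[
\gamma(\psi_0(s_{j-1}))\le2(1+2m)\,\gamma(\psi_0(s_J))\le CmQ_* .
\]
Apply Lemma~\ref{lem:taylor} with $s=s_{j-1}$, $a=\bar Y_j$ and $B=B_j$. For $f\in\mathcal B$ and $M\in\mathcal M_j$ we have $q_j^lM\in\mathcal M_{j-1}$ whenever $l\le m$. Using \eqref{eq:psi} we obtain
\[
|\nu(f(s_j)M)|\le m20^m\rho_{j-1}+C\,80^m(2\gamma+\nu)\big(q_j^m\psi(s_{j-1})\bar M_j\big)+2(2\gamma+\nu)\big((2w_j)^p\bar M_j\big).
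\]
In the middle term, the $\nu$-integral is at most $2^{J-j}\rho_{j-1}\le2^m\rho_{j-1}$, because $\psi\in\mathcal B$. The $\gamma$-integral factorises over the blocks and is at most $Cm\theta^mQ_*$. Hence
\begin{equation}\label{eq:rec}
\rho_j\le C_1^{m_j}\big(\rho_{j-1}+\theta^{m_j}Q_*\big)+8\theta^p+2^{p+1}\eta ,
\end{equation}
where the absolute constant $C_1\ge1$ does not depend on $\theta$.

\medskip\noindent\emph{Step 6: conclusion.}
Fix $\theta=1/(8C_1^3)$. Iterating \eqref{eq:rec}, and using \eqref{eq:m}, \eqref{eq:p}, \eqref{eq:base} and $J+1\le2^p$, we get
\[
\rho_J\le Q_*\sum_j(C_1^3\theta)^{m_j}+(2C_1)^p\big(12\theta^p+e^{Cp}\eta\big)\le Q_*+12e^{-p}+e^{Cp}\eta .
\]
By \eqref{eq:eta} and Markov's inequality, the last term is at most $\sqrt\eps\,e^{Cp}$ with probability at least $1-\sqrt\eps$. By \eqref{eq:p} this is at most $e^{-p}$ once $C_0$ is large. Both $e^{-p}\le1/\tau$ and $Q_*$ are at most $CQ(1/\tau)$, by \eqref{eq:Q}. Finally, \eqref{eq:psi} gives, for all $y\ge0$,
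\[
|\nu(\{s_J\le0\})|\le|\nu(f_*(s_J))|+C(2\gamma+\nu)(\psi(s_J))\le C(\rho_J+Q_*)\le CQ(1/\tau).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

We multiply the law of $G$ by a density that oscillates with $\|G\|^2$. That oscillations can be hidden from projections is the familiar instability of the Radon transform; see \cite{zaitsev}. The point here is to hide them at the lowest possible frequency. Keep the notation $u_i=\tau\lambda_i$, and put $Y=\tau\|G\|^2=\sum_iu_iZ_i^2$.

\begin{lemma}\label{lem:hide}
Let $L\ge1$. Suppose that $\log(1+\tau)\le4L$ and $\sum_ih(u_i)\ge C_2L$, where $C_2$ is a large absolute constant. Then there is a complex random variable $\xi$, defined jointly with $G$, such that
\[
|\xi-e^{20\ii Y}|\le\tfrac1{50}\qquad\text{and}\qquad\E\big|\E(\xi\mid G(\omega))\big|\le2e^{-6L}\quad\text{for all }\omega\in\Hs .
\]
\end{lemma}

\begin{proof}
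For each integer $a\ge16$, let level $a$ consist of the indices with $2^{-a}<u_i\le2^{1-a}$. Let $n_a$ be its size, and put $v_a=n_a4^{-a}\le\tau2^{-a}$. Level $a$ contributes at most $4av_a$ to $\sum_ih(u_i)$.

Let $J\ge4$ be the least integer with $2^J\ge\log_2\tau$, so that $2^J\le16L$. For $4\le j\le J$, let block $j$ consist of the levels with $2^j\le a<2^{j+1}$, and let $V_j$ be the sum of their $v_a$. Call the block \emph{heavy} if $V_j\ge J-j+1$.

The levels with $a\ge2^{J+1}$, the blocks that are not heavy, and the index $i=1$ together contribute at most $CL$. Also $h(u)\le C\log(1+u^2)$ for $u>2^{-15}$. So, if $C_2$ is large,
\[
\text{either}\quad\sum_{i\ge2}\log(1+u_i^2)\ge24L\qquad\text{or}\quad\sum_{j\text{ heavy}}2^jV_j\ge12L .
\]

\medskip\noindent\emph{First case.}
Take $\xi=e^{20\ii Y}$. Given $G(\omega)$, the functional $G$ is Gaussian, and its covariance is $T_\sigma$ minus an operator of rank at most one. Its $k$-th largest eigenvalue is thus at least the $(k+1)$-th largest eigenvalue of $T_\sigma$. For every real $b$ we have $|\E e^{\ii t(Z_1+b)^2}|\le(1+4t^2)^{-1/4}$. Hence
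\[
|\E(\xi\mid G(\omega))|\le\prod_{i\ge2}(1+u_i^2)^{-1/4}\le e^{-6L}.
\]

\medskip\noindent\emph{Second case.}
In each heavy block keep the levels with $v_a\ge2^{-j-1}V_j$; they carry at least half of $V_j$. From now on $a$ runs over kept levels. Put $m_j=\lceil V_j\rceil\le2V_j$ and $k_a=n_a-1\ge n_a/2$. Within block $j$,
\begin{equation}\label{eq:levels}
\sum_ak_a4^{-a}\ge m_j/8,\qquad2m_j/k_a\le2^{j+4}4^{-2^j}\le e^{-2^j}.
\end{equation}

We first extract an isotropic part from each level. Realise the vector $(\sqrt{u_i}Z_i)_{i\in\text{level }a}$ as $2^{-a/2}N_a'+y_a$, where $N_a'$ is standard normal and $y_a$ is an independent Gaussian vector. Let $N_a\in\R^{k_a}$ be the coordinates of $N_a'$ along $k_a$ orthonormal vectors that are orthogonal to $y_a$ and are measurable functions of $y_a$. Let $\mathcal G$ be generated by the $y_a$, by the remaining component of each $N_a'$, and by the $Z_i$ outside the kept levels. The $N_a$ are independent standard normal vectors, independent of $\mathcal G$. With $\Gamma_a=|N_a|^2/2$ and $t_a=40\cdot2^{-a}$ we have
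\[
20Y=Y'+\sum_at_a\Gamma_a,\qquad G(\omega)=G'+\sum_ac_a\langle N_a,\vartheta_a\rangle,
\]
where $Y'$, $G'$, the scalars $c_a$ and the unit vectors $\vartheta_a$ are $\mathcal G$-measurable.

We need two standard consequences of the generating function of the Laguerre polynomials,
\[
\sum_{l\ge0} P_l^{\beta}(x)z^l=(1-z)^{-\beta}e^{-xz/(1-z)} .
\]
These polynomials form an orthogonal basis for the Gamma law of shape $\beta$, with squared norms $\beta(\beta+1)\cdots(\beta+l-1)/l!$; see \cite[Chapter V]{szego}.
\begin{itemize}
\item[(a)] Taking $z=-\ii t/(1-\ii t)$ shows that the squared norms $\pi_l$ of the components of $e^{\ii tx}$ satisfy $\sum_l2^{-l}\pi_l=(1+t^2/2)^{-\beta}$.
\item[(b)] The generating function has mean one and factorises over independent Gamma variables. So conditioning on $\langle N_a,\vartheta\rangle$, for a unit vector $\vartheta$, maps $P_l^{k_a/2}(\Gamma_a)$ to $P_l^{1/2}(\langle N_a,\vartheta\rangle^2/2)$. This preserves orthogonality of the basis and multiplies the squared norm by $\prod_{r<l}\frac{1+2r}{k_a+2r}$.
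\end{itemize}

Fix a heavy block $j$, and write $m=m_j$ and $\varphi_j=\prod_ae^{\ii t_a\Gamma_a}$, the product being over its kept levels. Let $\mathcal P_j$ be the space of polynomials of total degree less than $m$ in these $\Gamma_a$. By (a) and \eqref{eq:levels}, the projection of $\varphi_j$ on $\mathcal P_j$ has squared norm at most
\[
2^m\prod_a(1+t_a^2/2)^{-k_a/2}\le2^m\exp\Big(-\tfrac18\sum_ak_at_a^2\Big)\le2^me^{-25m}.
\]
Each $P\in\mathcal P_j$ is a Gaussian polynomial of degree at most $2m$, so $\|P\|_4\le3^m\|P\|_2$ by hypercontractivity \cite[Chapter 5]{janson}. H\"older's inequality then gives $\|P\|_2\le9^m\|P\|_1$. Consequently $|\E\varphi_jP|\le100^{-m}\|P\|_1$ on $\mathcal P_j$. By the Hahn--Banach theorem this functional is represented by a function of the same $\Gamma_a$ that is bounded by $100^{-m}$. Subtracting that function from $\varphi_j$ gives $\xi_j$ with
\[
|\xi_j-\varphi_j|\le100^{-m_j},\qquad\xi_j\perp\mathcal P_j .
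\]

Set $\xi=e^{\ii Y'}\prod_{j\text{ heavy}}\xi_j$. Since $m_j\ge J-j+1$,
\[
|\xi-e^{20\ii Y}|\le\prod_{l\ge1}(1+100^{-l})-1\le\tfrac1{50}.
\]
Now condition on $\mathcal G$ and on all the $\langle N_a,\vartheta_a\rangle$, which together determine $G(\omega)$. The Laguerre expansion of $\xi_j$ contains only terms of total degree at least $m_j$. In (b) every factor is at most $1$, and those with $r<m_j$ are at most $2m_j/k_a\le e^{-2^j}$. So, for fixed $\mathcal G$, the conditioning multiplies the $L^2$ norm of $\xi_j$ by at most $\exp(-2^{j-1}m_j)$. As the blocks are independent given $\mathcal G$,
\[
\E\big|\E(\xi\mid G(\omega))\big|\le2\exp\Big(-\tfrac12\sum_{j\text{ heavy}}2^jm_j\Big)\le2e^{-6L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C_0\ge C_2+4$ and $\tau=\Lambda^{-1}(C_0L)$.

Suppose first that $\log(1+\tau)>4L$. Let $S$ be the positive multiple of $G$ with $\|S\|^2=\|G\|^2+2/\tau$. Then $\|S-G\|\le\sqrt{2/\tau}\le\eps$, which implies $R(\eps)$. Since $\Psi=\Psi_\sigma+2/\tau$, the Kolmogorov distance is at least $Q(1/\tau)$.

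Otherwise Lemma~\ref{lem:hide} applies, and $|\E\xi|\le2e^{-6}<1/200$. By \eqref{eq:Q} there is $y_0$ with $\Prob(|Y-y_0|\le1/40)\ge Q(1/\tau)/20$. Let $S$ have the law of $G$ under the probability measure with density
\[
\varrho=1+\tfrac12\Re\big(e^{-20\ii y_0}(\xi-\E\xi)\big)\in[0.4,\,1.6].
\]
For every $\omega$ we have $\delta(\omega)\le\E|\E(\varrho-1\mid G(\omega))|\le2e^{-6L}\le\eps$, so $R(\eps)$ holds. On the event $|Y-y_0|\le1/40$ we have $\varrho\ge1+\frac12(\cos\frac12-\frac1{40})\ge1.4$. The laws of $\Psi$ and $\Psi_\sigma$ therefore differ by at least $Q(1/\tau)/50$ on an interval. Their distribution functions differ by at least half of this at one of its endpoints.
\end{proof}

\section{Application to hypothesis testing}\label{sec:testing}

\subsection{Verification through bounded weights}

In applications $S$ is usually a random signed measure, and scalar error bounds are available for bounded weights. These bounds give Condition $R$ for all bounded kernels at once.

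\begin{proposition}\label{prop:bounded}
Let $S$ be a random finite signed measure on a Polish space. Let $\sigma$ be a positive semi-definite symmetric bilinear form on the bounded measurable functions, with $\sigma(\omega,\omega)\le\int\omega^2dF$ for some probability measure $F$. Suppose that $\delta(\omega)\le\eps_0\le1/e$ whenever $\|\omega\|_\infty\le1$. Then $R\big(C\eps_0\sqrt{\log(1/\eps_0)}\big)$ holds on every separable RKHS whose kernel is measurable and satisfies $K(x,x)\le1$.
\end{proposition}

\begin{proof}
The trace of $T_\sigma$ is at most $\int K(x,x)\,dF\le1$. Let $L_0=\log(1/\eps_0)$, and let $g$ be as in Condition $R$, so that $\E g(x)^2\le1$. Write $g=u+r$, where $u$ is $g$ clipped to $[-M,M]$. Expanding $r(x)$ in an orthonormal basis of the $L^2$ space of the $Z_k$ gives measurable coefficients $r_l(x)$ with
\begin{equation}\label{eq:clip}
\sum_lr_l(x)^2=\E r(x)^2\le2e^{-M^2/2},\qquad\E(S(r)^2\mid S)=\sum_lS(r_l)^2 .
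\end{equation}
Take $M=2\sqrt{L_0}$, so that the first bound equals $2\eps_0^2$. By the triangle inequality,
\[
\E\delta(g)\le\E\delta(u)+\E\sigma(r,r)^{1/2}+\E\min(2,|S(r)|).
\]
The first two terms are at most $M\eps_0$ and $\sqrt2\eps_0$. For $t=1+\sqrt{2L_0}$ and $\|\omega\|_\infty\le1$, the hypothesis gives $\Prob(|S(\omega)|>t)\le2\eps_0$. By \eqref{eq:clip} and Lemma~\ref{lem:GM} in the appendix, the third term is at most $C\eps_0t+16\eps_0$.
\end{proof}

\begin{remark}
The lower bound persists under the hypothesis of Proposition~\ref{prop:bounded}, for every spectrum and with different constants. On $\{0,1,2,\dots\}$ take $K(x,y)=\mathbf 1_{\{x=y\}}$ and $\sigma(\omega,\omega)=\sum_{i\ge1}\lambda_i\omega(i)^2$. Run the proof of Theorem~\ref{thm:lower} with $\eps_0/2$, using $S(\omega)=G(\omega)+\sqrt{2/\tau}\,\omega(0)$ in its first case. Restricted to $\{0,\dots,N\}$, the statistic is a finite measure with $\delta(\omega)\le\eps_0/2+(\sum_{i>N}\lambda_i)^{1/2}$ for $\|\omega\|_\infty\le1$. Its squared norm converges to $\Psi$ as $N\to\infty$.
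\end{remark}

\subsection{Rates for standard spectra}

Let $\Err_\sigma(\eps)$ be the supremum of the Kolmogorov distance between $\Psi$ and $\Psi_\sigma$ over all $S$ satisfying $R(\eps)$, with $D$ trivial. Theorems~\ref{thm:upper} and~\ref{thm:lower} say that
\[
\tfrac1{100}\Delta(C_0L)\le\Err_\sigma(\eps)\le C_0\Delta(L/C_0).
\]

\begin{corollary}\label{cor:rates}
In {\rm i)--iii)} the spectrum is fixed, $\eps\to0$, and the constants in {\rm i)} and {\rm ii)} may depend on the spectrum.
\begin{itemize}
\item[i)] If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, then $\Err_\sigma(\eps)\asymp L^{-\alpha}$.
\item[ii)] If $\log(1/\lambda_i)\asymp i^{1/d}$, then $-\log\Err_\sigma(\eps)\asymp L^{1/(d+1)}$.
\item[iii)] If $T_\sigma$ has finite rank $k\ge2$, then $-\log\Err_\sigma(\eps)\asymp L/k$.
\item[iv)] If $\lambda_1=\dots=\lambda_r=1/r$ and $r\ge CL$, then $\Err_\sigma(\eps)\asymp\min\{1,\sqrt{\log(r/L)/L}\}$.
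\item[v)] For every spectrum and every $\ell\ge1$, with $\|T_\sigma\|_2^2=\sum_i\lambda_i^2$,
\[
\Delta(\ell)\le C\big(\ell^{-1}\log(e\ell/\|T_\sigma\|_2)\big)^{1/4}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
In i)--iii) there are two non-zero eigenvalues, so $\Psi_\sigma$ has a bounded density. With \eqref{eq:Q} this gives $Q(t)\asymp t$ as $t\to0$, and it remains to evaluate $\Lambda$ for large $\tau$.

In i), comparison with $\int_0^\infty h(\tau x^{-\alpha})\,dx$ gives $\Lambda(\tau)\asymp\tau^{1/\alpha}$. In ii), a number of order $(\log\tau)^d$ of indices contribute at least $\frac12\log\tau$ each, and none contributes more than $1+\log\tau$. Beyond a multiple of $(\log\tau)^d$ we have $h(\tau\lambda_i)\le\sqrt{\lambda_i}$, which is summable. So $\Lambda(\tau)\asymp(\log\tau)^{d+1}$. In iii), $\Lambda(\tau)\sim(k+1)\log\tau$.

For iv) put $V=\tau^2/r$. Then $Q(1/\tau)\asymp\min(1,V^{-1/2})$, and $\Lambda(\tau)\asymp V\log(er/V)$ for $1\le V\le r$. Inverting gives $\Delta(\ell)\asymp\min\{1,\sqrt{\log(er/\ell)/\ell}\}$ for $\ell\le r$.

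For v) put $V=c\ell/\log(e\ell/\|T_\sigma\|_2)$, which we may assume is at least $1$, and $\tau=\sqrt V/\|T_\sigma\|_2$. We have $h(u)\le u^2(1+2\log\tau)$ on $[\tau^{-2},\tau]$, and $h(u)\le2u/\tau$ for $u<\tau^{-2}$. Hence $\Lambda(\tau)\le CV(1+\log\tau)\le\ell$ for small $c$. The Carbery--Wright inequality \cite[Theorem 8]{CW} states that $\Prob(|P|\le t)\le C(t/\|P\|_2)^{1/2}$ for Gaussian polynomials of degree two. It gives $\Delta(\ell)\le Q(1/\tau)\le CV^{-1/4}$.
\end{proof}

Case i) is typical of Laplace and Mat\'ern kernels, and case ii) of the squared exponential kernel with Gaussian data in $\R^d$. By v), the chi-squared approximation is valid along any sequence of kernels with $\eps_n\to0$ and $\|T_{\sigma_n}\|_2=\eps_n^{o(1)}$. This includes sequences with constant trace and $\lambda_1\to0$, for which the Gaussian functionals are not tight. By iv), the exponent $o(1)$ cannot be replaced by any positive constant. Together, iv) and v) give the threshold $r=\eps^{-o(1)}$ stated in the abstract.

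\subsection{Wild bootstrap resampling scheme}

Let $S^W$ be a bootstrap version of $S$, and let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|S^W\|^2$ given the data.

\begin{corollary}\label{cor:level}
Let $\eps\le1/e$. Suppose that $S$ satisfies $R(\eps)$, and that $S^W$ satisfies $R(\eps)$ given the data, with the same $\sigma$. Then $|\Prob(\Psi>\hat q)-\alpha|\le C\Delta(L/C_0)$ for all $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
Let $b=C_0\Delta(L/C_0)$, and let $F_\sigma$ be the distribution function of $\Psi_\sigma$, which is continuous. By Theorem~\ref{thm:upper}, $|F_\sigma(\hat q)-(1-\alpha)|\le b$ with probability at least $1-\sqrt\eps$. By the same theorem, $F_\sigma(\Psi)$ is within Kolmogorov distance $b$ of the uniform law. So the level error is at most $2b+\sqrt\eps$. Finally $\Lambda^{-1}(L/C_0)\le\eps^{-1/2}$, so $\sqrt\eps\le6\Delta(L/C_0)$ by \eqref{eq:Q}.
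\end{proof}

\section{An application to conditional independence testing}\label{sec:gcm}

We illustrate the method on the kernelised generalised covariance measure of \cite{FR}, which builds on \cite{SP,SHB}. We do not claim that the resulting rate is the best possible for this particular statistic.

Let $(X_i,Y_i,U_i)_{i\le n}$ be i.i.d.\ in $\R\times\R\times\R^d$, and consider the null hypothesis that $X$ and $Y$ are independent given $U$. Put $e_i=X_i-\E(X_i\mid U_i)$ and $e_i'=Y_i-\E(Y_i\mid U_i)$. Let $e_i+a_i$ be the residuals of a regression fitted to $(X_i,U_i)_{i\le n}$, and $e_i'+a_i'$ those of a regression fitted to $(Y_i,U_i)_{i\le n}$. With $\hat R_i=(e_i+a_i)(e_i'+a_i')$ and independent standard normal multipliers $W_i$, define
\[
S_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^n\hat R_i\,\omega(U_i),\qquad S_n^W(\omega)=\frac1{\sqrt n}\sum_{i=1}^nW_i\hat R_i\,\omega(U_i).
\]
The covariance is $\sigma(\omega,\omega')=\int\omega\omega'\,dF'$, where $F'(B)=\E\big((e_1e_1')^2\mathbf 1_B(U_1)\big)$.

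\begin{condition}\label{cond:gcm}
The conditional variances of $e_1$ and $e_1'$ given $U_1$ are at most $1$, and $0<\E(e_1e_1')^4<\infty$. With $A=\frac1n\sum_ia_i^2$ and $A'=\frac1n\sum_ia_i'^2$, there is $\beta>0$ such that $\Prob(A+A'+nAA'>n^{-\beta})\le n^{-\beta}$ for all large $n$.
\end{condition}

In \cite{FR} both $A$ and $A'$ must be $o_p(n^{-1/2})$, and the kernel is fixed. Here one regression may be slow if the other is fast, as in \cite{SP}, but we ask for a polynomial margin.

\begin{proposition}
Assume the null hypothesis and Condition~\ref{cond:gcm}. There are $\beta'>0$ and $n_0$ such that, for $n\ge n_0$ and every continuous kernel with $K(u,u)\le1$ and $T_\sigma\ne0$, the wild bootstrap test has level error at most $C\Delta(\beta'\log n)$.

In particular, the error is $O((\log n)^{-\alpha})$ for a fixed kernel with $\lambda_i\asymp i^{-\alpha}$. It tends to zero for the kernels $\exp(-|u-u'|^2/\ell_n^2)$ whenever $\ell_n\le1$ and $\ell_n=n^{-o(1)}$.
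\end{proposition}

\begin{proof}
Constants in this proof may depend on the law of the data. Under the null hypothesis $F'$ is dominated by the law of $U_1$, with density at most $1$. Fix $\omega$ with $\|\omega\|_\infty\le1$. We use the decomposition of \cite{SP},
\[
\hat R_i=e_ie_i'+e_ia_i'+a_ie_i'+a_ia_i' .
\]
By Lindeberg's replacement argument, with the test function smoothed at scale $n^{-1/6}$, the contribution of $e_ie_i'$ to $S_n(\omega)$ is within $Cn^{-1/6}$ of $N(0,\sigma(\omega,\omega))$ in the distance $d$. Given $(Y_i,U_i)_{i\le n}$, the $e_i$ are independent and centred, so the contribution of $e_ia_i'$ has conditional second moment at most $A'$. The third term is symmetric, and the fourth contributes at most $\sqrt{nAA'}$. Hence $\delta(\omega)\le C(n^{-1/6}+n^{-\beta/2})$.

Given the data, $S_n^W(\omega)$ is centred normal with standard deviation $(\frac1n\sum_i\omega(U_i)^2\hat R_i^2)^{1/2}$. Replacing $\hat R_i$ by $e_ie_i'$ changes this by at most
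\[
\Big(\frac1n\sum_ie_i^2a_i'^2\Big)^{1/2}+\Big(\frac1n\sum_ia_i^2e_i'^2\Big)^{1/2}+\sqrt{nAA'},
\]
which is bounded by the same conditioning. After the replacement, the standard deviation differs from $\sigma(\omega,\omega)^{1/2}$ by at most $Cn^{-1/4}$ in mean. So the same bound on $\delta(\omega)$ holds for $S_n^W$. Proposition~\ref{prop:bounded} and Corollary~\ref{cor:level} now give the first claim.

The rate for polynomial decay follows as in Corollary~\ref{cor:rates}~i). For the last claim, cover a cube of positive $F'$-measure by $C\ell_n^{-d}$ cells of diameter at most $\ell_n$. By the Cauchy--Schwarz inequality, $\|T_\sigma\|_2^2=\iint K^2\,dF'dF'\ge c\ell_n^d$. Corollary~\ref{cor:rates}~v) completes the proof.
\end{proof}

\section{Conclusion}

We have determined, for every covariance operator, how accurately one-dimensional normal approximations fix the law of a kernel test-statistic. The bound turns the limit theorem of \cite{FR} into a finite-sample statement that also covers varying kernels and the bootstrap. The upper and lower bounds differ by a constant factor in $\log(1/\eps)$. This does not affect the order of the error for polynomially decaying or flat spectra, but it leaves the constant in the exponent undetermined for rapidly decaying ones. Kernels chosen from the same data as the test are not covered.

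\begin{thebibliography}{99}
\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8:233--248, 2001.
\bibitem{CD} N.~Chakraborty and S.~Das. Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463, 2026.
\bibitem{esseen} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.} 77:1--125, 1945.
\bibitem{FR} T.~Fern\'andez and N.~Rivera. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.
\bibitem{GZ} F.~G\"otze and A.~Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} 42:354--397, 2014.
\bibitem{gretton} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13:723--773, 2012.
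\bibitem{huang} K.~H. Huang, X.~Liu, A.~B. Duncan and A.~Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. \emph{Conference on Learning Theory}, 3827--3918, 2023.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{maurey} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.
\bibitem{NSSU} A.~Naumov, S.~Samsonov, V.~Spokoiny and V.~Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722, 2026.
\bibitem{nikishin} E.~M. Nikishin. Resonance theorems and superlinear operators. \emph{Russian Math. Surveys} 25(6), 1970.
\bibitem{NWS} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.
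\bibitem{pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49:237--323, 2012.
\bibitem{sazonov} V.~V. Sazonov. A remark on characteristic functionals. \emph{Theory Probab. Appl.} 3:188--192, 1958.
\bibitem{SHB} C.~Scheidegger, J.~H\"orrmann and P.~B\"uhlmann. The weighted generalised covariance measure. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{SP} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48:1514--1538, 2020.
\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{zaitsev} A.~Yu. Zaitsev. Instability of the inversion of the Radon transform. \emph{J. Math. Sci.} 88:53--58, 1998.
\bibitem{zighem} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.
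\end{thebibliography}

\appendix
\section{Auxiliary results}

The following lemma is a form of Grothendieck's theorem for convergence in probability. It belongs to the factorisation theory of Nikishin and Maurey \cite{nikishin,maurey}; see also \cite{pisier}. We include a proof because we need it as a tail inequality.

\begin{lemma}\label{lem:GM}
There is an absolute constant $C_3$ with the following property. Let $S$ be a random finite signed measure on a Polish space, and let $f_k$ be measurable functions with $\sum_kf_k^2\le1$. Then, for all $t>0$,
\[
\Prob\Big(\sum_kS(f_k)^2>C_3^2t^2\Big)\le4\sup_{\|\omega\|_\infty\le1}\Prob(|S(\omega)|>t).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:half}
b:=\sup_{(f_k)}\E\Big(\sum_kS(f_k)^2\Big)^{1/4}\le Ca,\qquad\text{where } a:=\sup_{\|\omega\|_\infty\le1}\E|S(\omega)|^{1/2}.
\end{equation}
By monotone convergence we may assume that the total variation of $S$ is bounded, so that $b<\infty$, and we may restrict the supremum to finite families. Decompose $g=\sum_kZ_kf_k$ as $u+r$, as in \eqref{eq:clip}. Given $S$, the variable $S(g)$ is centred normal with variance $\sum_kS(f_k)^2$. So Jensen's inequality and \eqref{eq:clip} give
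\[
b\,\E|Z_1|^{1/2}\le M^{1/2}a+(2e^{-M^2/2})^{1/4}b .
\]
Taking $M$ to be a large constant proves \eqref{eq:half}.

By scaling let $t=1$. Let $\Prob'$ be $\Prob$ conditioned on the event in the statement, which we may assume has positive probability. Suppose, for a contradiction, that $\Prob'(|S(\omega)|>1)<1/4$ whenever $\|\omega\|_\infty\le1$.

Take a maximal disjoint family of events $E_j$ with $\Prob'(E_j)>0$ such that $|S(\omega_j)|>1/\Prob'(E_j)$ on $E_j$, for some $\omega_j$ with $\|\omega_j\|_\infty\le1$. The family is countable. For any choice of signs, $\omega=\sum_j\pm\Prob'(E_j)\omega_j$ satisfies $\|\omega\|_\infty\le1$. At each point of $E_j$, at least one of the two values of the $j$-th sign gives $|S(\omega)|>1$. Averaging over random signs shows that $E=\bigcup_jE_j$ has $\Prob'(E)\le1/2$.

By maximality, $\Prob'(E^c\cap\{|S(\omega)|>s\})\le1/s$ for all $s>0$ and $\|\omega\|_\infty\le1$. Hence $\E'(\mathbf 1_{E^c}|S(\omega)|^{1/2})\le2$. Applying \eqref{eq:half} to $\mathbf 1_{E^c}S$ under $\Prob'$ gives $C_3^{1/2}/2\le2C$, which is false for large $C_3$.
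\end{proof}

\end{document}
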